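# The precision needed by virtual arc consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soft arc consistency computes a lower bound for a Valued Constraint Satisfaction Problem (VCSP) by shifting costs while keeping them non-negative. If arbitrary rational weights may be shifted, Virtual Arc Consistency (VAC) decides in polynomial time whether the bound can be increased. The weights may, however, be exponentially small, whereas solvers use integer or fixed-point arithmetic.

In this paper we study the least denominator κ which allows an increase, for instances with integer or infinite costs and no finite upper bound. For every fixed K, deciding whether κ ≤ K is EXPSPACE-complete when crisp constraints are allowed. This holds for binary instances with four variables, and for binary instances with domains of size three. Let N be the number of triples formed by a non-unary cost function, one of its variables and a value. On binary Max-CSP with domains of size three, it is PSPACE-hard to distinguish κ = 1 from κ > N^{1/16}.

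Conversely, κ can be approximated within a factor N + 1 in polynomial time. On Max-CSP, whenever integer operations can increase the bound, we find in polynomial time a sequence with denominator N + 1 which does so. Unless P = PSPACE, Θ(log N) fractional bits are therefore necessary and sufficient for this task.

*Keywords:* valued constraint satisfaction problem, soft arc consistency, fixed-point arithmetic, reversible Petri net, hardness of approximation

## 1. Introduction

Branch and bound solvers for valued constraint problems obtain their lower bounds by moving costs into a constant term $c_\varnothing$. Cooper, de Givry, Sanchez, Schiex, Zytnicki and Werner [6, Theorem 7.3] characterized the instances on which this can succeed. Some sequence of soft arc consistency operations increases $c_\varnothing$ exactly when classical arc consistency refutes Bool($P$), the CSP of zero-cost tuples. The remaining instances are called *virtual arc consistent*.

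Their proof halves the weight at each step, while their implementation uses a fixed precision, by default $1/10{,}000$. One would like a version of the theorem for fixed precision. Failing that, one would like an efficient test which detects every increase possible with integer weights, and whose positive answers can always be realized with small denominators. We determine how small these denominators can be, up to the exponent of a polynomial. With $N$ the size parameter defined in Section 2, the results are as follows.

| Denominator allowed | Complexity of such a test | Reference |
|---|---|---|
| $1$ | EXPSPACE-complete with crisp constraints | Theorem 4.1 |
| $N^{1/16}$ | PSPACE-hard, even on Max-CSP | Theorem 5.5 |
| $N+1$ | polynomial | Theorem 6.1 |
| $2^N$ | arc consistency in Bool($P$) | [6] and Lemma 3.3 |

The closest earlier result, due to Cooper and Schiex [7], is that finding an optimal integer arc consistency closure is NP-hard. We show that merely deciding whether *any* increase is possible is unconditionally intractable. This is so even with four variables, when the VCSP itself can be solved by enumeration in polynomial time. Průša and Werner [13] proved that the linear relaxation underlying optimal soft arc consistency is as hard as general linear programming. Their result concerns rational weights, but our three-valued gadget resembles their encoding of addition.

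The EXPSPACE bound comes from a translation between cost shifting and commutative semigroups, whose complexity was determined by Mayr and Meyer [12] and Koppenhagen and Mayr [11]. The polynomial gap needs a new construction. Dividing a unit cost into $K$ parts creates $K$ copies of a computation, and these copies can exchange parts of their memories. We build a computation which tolerates such exchanges. Recovering global assignments from sparse, locally consistent tables is an idea found in Barto and Kozik [1] and, in algebraic form, in Hair and Sahai [9]. PSPACE-hardness of approximation is known for other problems, including pebbling [4] and CSP reconfiguration [10]. Our proof does not use these results or any PCP theorem.

Section 2 defines precision, and Section 3 translates between VCSPs and reversible Petri nets. Sections 4 and 5 contain the two lower bounds. Section 6 gives the algorithm, and Section 7 discusses the scope of the results.

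## 2. Valued constraint satisfaction and precision

A VCSP $P$ has variables $i$ with finite domains $d_i$, and cost functions $c_S$ on distinct scopes $S$. These include a unary function $c_i$ for each variable and a finite constant $c_\varnothing$. Costs lie in $\mathbb Q_{\ge0}\cup\{\infty\}$ and are combined by ordinary addition, with $\infty-\alpha=\infty$.

Input instances have integer or infinite costs, given in tables with numbers in binary. We write $|P|$ for the input length. An instance is *binary* if all arities are at most two, and is a *Max-CSP* instance if all costs are 0 or 1. We set
$$N=\sum_{|S|>1}\ \sum_{i\in S}|d_i| .$$

We use the three operations of [6], where $|S|>1$, $i\in S$ and $a\in d_i$.

- Project$(S,i,a,\alpha)$ subtracts $\alpha$ from every $c_S(t)$ with $t_i=a$ and adds it to $c_i(a)$.
- Extend$(i,a,S,\alpha)$ does the opposite. It also sets to $\infty$ those of these tuples which contain a value of infinite unary cost.
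- UnaryProject$(i,\alpha)$ subtracts $\alpha$ from every $c_i(a)$ and adds it to $c_\varnothing$.

The weight $\alpha\ge0$ must not exceed any cost from which it is subtracted.

**Definition 2.1.** *A $K$-sequence is a sequence of these operations whose finite weights are multiples of $1/K$. It is* improving *if it increases $c_\varnothing$. The* precision *$\kappa(P)$ is the least positive integer $K$ for which $P$ has an improving $K$-sequence, or $\infty$ if there is none.*

By [6, Theorem 7.3], $P$ is VAC if and only if $\kappa(P)=\infty$. We will use two elementary facts.

**Monotonicity.** Raising costs other than $c_\varnothing$ preserves improving sequences. Indeed, the operations and their preconditions are monotone in the costs.

**Boundedness.** If all costs are finite, Project and Extend preserve the sum over $S\ne\varnothing$ of the mean entry of $c_S$. Hence no entry ever exceeds $\Lambda$, the product of the largest input cost, the number of cost functions and the largest table size.

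## 3. Soft arc consistency operations as token moves

**Definition 3.1.** *A* net *has a finite set of places. A* marking *is a multiset of places, whose elements are called tokens. The net has an initial marking $m_0$, one or more target markings, and transitions $u\rightleftharpoons v$ whose sides $u,v$ are non-empty markings. Firing a transition forwards changes a marking $m\ge u$ into $m-u+v$. Firing it backwards changes $m\ge v$ into $m-v+u$.*

*A $K$-run is a sequence of firings from $Km_0$ to a marking which covers (is at least) a target. The precision $\kappa$ of the net is the least $K$ for which a $K$-run exists, or $\infty$.*

A $K$-run is also a $K'$-run for all $K'\ge K$. The *balance* of a transition is its number of forward firings minus its number of backward firings. The *load* of a run is the largest absolute balance of any transition at any time. The *size* of a net is the total number of tokens in its sides, initial marking and targets. When the two sides of a transition are disjoint, a firing is allowed exactly when its result is non-negative.

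We often compare two nets by *substitution*. Map each place of the first to a marking of the second, and extend the map additively. Suppose that every transition becomes a transition of the second net, possibly reversed, or has equal sides. Then firing sequences are mapped to firing sequences.

### 3.1. From VCSPs to nets

**Lemma 3.2.** *From $P$ one can construct in polynomial time a net which, for every $K$, has a $K$-run if and only if $P$ has an improving $K$-sequence. It has at most $N$ transitions, the sides of each transition are disjoint sets, and its targets are sets.*

**Proof:** Propagate infinite costs, using Project with weight $\infty$ and Extend with weight 0. This is a $K$-sequence which only raises costs, so by monotonicity it does not affect the question. Every value of finite cost now lies in a finite tuple of each incident cost function, and every tuple containing an infinite value is infinite. Further operations cannot change which entries are infinite.

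Take the finite entries other than $c_\varnothing$ as places, and their costs as $m_0$. For each $(S,i,a)$ with $c_i(a)$ finite, include the transition
$$\{(S,t):t_i=a,\ c_S(t)<\infty\}\ \rightleftharpoons\ \{(i,a)\}.$$
If a token represents a cost of $1/K$, its firings are Project and Extend with weight $1/K$. Larger weights are obtained by repetition. For each variable, take its set of finite values as a target. Covering a target is the condition for a UnaryProject of positive weight. ∎

**Lemma 3.3.** *If $\kappa(P)$ is finite, then $\kappa(P)\le2^N$.*

**Proof:** Use the net of Lemma 3.2. If $m$ is reachable from $Km_0$, then $2m$ is reachable from $2Km_0$. Start from $m_0$. While some transition has exactly one side inside the support of the marking, double the marking and fire that transition once. The support only grows, so each transition is used at most once.

No firing can lead out of the final support. This support therefore contains the support of every marking reachable from a multiple of $m_0$, and hence contains a target. ∎

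### 3.2. From nets to VCSPs

A *block constraint* on $i,j$ is given by partitions $A_1,\dots,A_k$ of $d_i$ and $B_1,\dots,B_k$ of $d_j$ into non-empty sets. Its cost is 0 on the blocks $A_l\times B_l$ and $\infty$ elsewhere. A *block instance* consists of block constraints and finite unary costs. Its *block net* has the values $(i,a)$ as places, the unary costs as initial marking, a transition $A\rightleftharpoons B$ for each block, and the domains as targets.

**Lemma 3.4.** *A block instance and its block net have the same precision.*

**Proof:** Measure costs in units of $1/K$. A firing from $A$ to $B$ is simulated by extending one unit from each $a\in A$ and then projecting one unit onto each $b\in B$.

Conversely, split an improving sequence into unit operations, and stop before the first increase of $c_\varnothing$. For a block $A\times B$, let $e_a$ be the net weight extended so far from $a\in A$ into the constraint, and $p_b$ the net weight projected onto $b\in B$. The cost of $(a,b)$ is $e_a-p_b\ge0$. Thus $x_{AB}=\max_{b\in B}p_b$ satisfies $p_b\le x_{AB}\le e_a$ throughout the block. It follows that
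$$m_0+\sum_{\text{blocks}}x_{AB}(B-A)$$
is at least the current vector of unary costs. It is always non-negative, and at the end it covers a domain. Each operation changes at most one $x_{AB}$, by at most one, so these markings form a $K$-run. ∎

**Lemma 3.5.** *Consider a net of size $s$ and precision $\kappa$, with a non-empty initial marking and a single non-empty target $g$. In time polynomial in $s$, and in $L$ for (c), one can construct:*

*(a) a block instance of precision $\kappa$ with four variables;*

*(b) a block instance of precision $\kappa$ with domains of size at most three and $N=O(s)$;*

*(c) for any integer $L\ge1$, a binary Max-CSP instance with domains of size at most three and $N=O(sL)$. Its precision is at least $\kappa$, and equals 1 if the net has a 1-run of load at most $L$.*

*In (a) and (b), the only non-zero finite cost is one unary cost of 1.*

**Proof:** Add a place $\mathit{start}$ and a transition $\mathit{start}\rightleftharpoons m_0$, and let the initial marking be one token on $\mathit{start}$. The substitution $\mathit{start}\mapsto m_0$ shows that $\kappa$ is unchanged.

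(a) Add the transition $g\rightleftharpoons g+\sum_p p$, where the sum is over all places. It cannot fire before $g$ is covered, so $\kappa$ is again unchanged. Create a *port* for each token in each side of each transition. Let $I_t$ and $O_t$ be the ports of the two sides of $t$. Let $\rho$ be a permutation of the ports with one cycle for each place, consisting of the ports of that place.

All four variables have the set of ports as their domain. The blocks of $c_{12}$ are the sets $I_t\times O_t$ and $O_t\times I_t$. The constraints $c_{13},c_{32},c_{14}$ are equalities, and the blocks of $c_{42}$ are $\{a\}\times\{\rho(a)\}$. One port of $\mathit{start}$ has unary cost 1 in variable 1.

Substituting for each $(i,a)$ the place of port $a$ turns a $K$-run of the block net into a $K$-run of the net. Conversely, the cycle $1,3,2,4$ can carry a token between any two values belonging to the same place. Every firing can therefore be simulated through $c_{12}$. Once $g$ is covered, repeated firing of the added transition supplies enough tokens to cover $d_1$. Lemma 3.4 completes the argument.

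(b) This time add places $g_1,g_2$ and the transition $g\rightleftharpoons g_1+g_2$. Replace every transition $p_1+\dots+p_k\rightleftharpoons r_1+\dots+r_l$ by
$$p_1\rightleftharpoons u_1,\qquad u_{j-1}+p_j\rightleftharpoons u_j\ \ (2\le j\le k),\qquad u_k\rightleftharpoons v_l,$$
$$r_1\rightleftharpoons v_1,\qquad v_{j-1}+r_j\rightleftharpoons v_j\ \ (2\le j\le l),$$
where the $u_j$ and $v_j$ are new places. An old firing is simulated by firing each of these transitions once.

Create a Boolean variable for each place. Encode $p\rightleftharpoons r$ by an equality constraint. Encode $p+p'\rightleftharpoons r$ by a new variable $w$ with domain $\{0,1,2\}$ and the three block constraints
$$p=1\Leftrightarrow w=1,\qquad p'=1\Leftrightarrow w=2,\qquad r=1\Leftrightarrow w\ne0 .$$
Finally, add the constraint $g_1\ne g_2$ and a unary cost of 1 on $(\mathit{start},1)$.

Represent a token on $p$ by a token on $(p,1)$. The blocks which avoid the value 0 then simulate the net. At the end, moving a token from $(g_1,1)$ to $(g_2,0)$ covers a domain. Each of these blocks serves a single transition, so a run of load at most $L$ gives a run of load at most $L$.

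Conversely, consider a $K$-run of the block net. Outside $g_1\ne g_2$, every block containing a value 0 has a value 0 on both sides. Until $(g_1,1)$ or $(g_2,1)$ is marked, no value 0 is marked and only blocks avoiding 0 can fire. Every domain contains 0, so one of these two values is eventually marked. Apply the following substitution to the run up to that moment:

- $(p,1)\mapsto p$ for the places present before the replacement;
- $(u_j,1)\mapsto p_1+\dots+p_j$ and $(v_j,1)\mapsto r_1+\dots+r_j$;
- $(w,1)$ and $(w,2)$ have the same images as $(p,1)$ and $(p',1)$.

The resulting sequence marks $g_1$ or $g_2$, so it has covered $g$.

(c) Start from (b). Replace each constraint $c_{ij}$ by $2L$ paths $i,j_k,j$, for $-L<k\le L$. Here $j_k$ is a new copy of $j$, joined to $i$ by a copy of $c_{ij}$ and to $j$ by equality. Substituting $j$ for its copies shows that the precision does not decrease. Now replace every $\infty$ by 1. By monotonicity, the precision is still at least $\kappa$.

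Suppose that the net has a 1-run of load at most $L$. Then so does the block net of (b). Whenever the balance of a block changes between $k-1$ and $k$, simulate the firing along path $k$ as in Lemma 3.4. In either constraint of this path, all the quantities $e_a,p_b$ stay in $\{0,1\}$ if $k\ge1$, and in $\{-1,0\}$ otherwise. A formerly infinite entry thus has cost $1+e_a-p_b\ge0$ at all times, and every operation is allowed. ∎

For example, the net with transitions $2p_{j-1}\rightleftharpoons p_j$ for $1\le j\le n$, initial marking $p_0$ and target $p_n$ has precision $2^n$. By (b), an exponential bound in Lemma 3.3 is unavoidable.

## 4. Virtual arc consistency with a fixed precision

Deciding whether a net with one target has a 1-run is the coverability problem for finitely presented commutative semigroups. This problem is EXPSPACE-complete [11, 12].

Our conventions do not affect this result. Multiplicities written in binary can be removed by auxiliary places with transitions $2p_{j-1}\rightleftharpoons p_j$. Empty markings can be avoided by adding one token on a new place to every side, to the initial marking and to the target.

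**Theorem 4.1.** *For each fixed $K\ge1$, deciding whether $\kappa(P)\le K$ is EXPSPACE-complete. Hardness holds for binary instances in which all costs are 0 or $\infty$ except for one unary cost of 1, under either of the following restrictions:*

1. *there are four variables;*
2. *all domains have size at most three.*

**Proof:** For membership, apply Lemma 3.2 and test each target in turn.

For hardness, take a net with one target. Add a place $z$ and the transition $Kz\rightleftharpoons m_0$, and make $z$ the initial marking. Starting from $Kz$, the number of tokens on $z$ is always a multiple of $K$. Replacing each group of $K$ such tokens by $m_0$ shows that the new net has a $K$-run exactly when the old net has a 1-run. Now apply Lemma 3.5(a) or (b). ∎

**Corollary 4.2.** *For each of these two classes there are $\gamma>0$ and infinitely many instances with $\kappa(P)=1$ on which every improving integer sequence creates a finite cost with more than $2^{|P|^\gamma}$ binary digits.*

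**Proof:** Otherwise, for every $\gamma>0$, guessing the operations would decide $\kappa(P)=1$ on the class in nondeterministic space $O(|P|\,2^{|P|^\gamma})$. By Savitch's theorem and Theorem 4.1, every language in EXPSPACE would be decidable in space $O(2^n)$. This contradicts the space hierarchy theorem. ∎

Four variables cannot be replaced by three. The proof is the classical argument for marked graphs [5].

**Proposition 4.3.** *For binary instances whose constraint graph has maximum degree two, $\kappa(P)\le K$ can be decided in time polynomial in $|P|$ and $\log K$.*

**Proof:** Orient each path and cycle of the constraint graph. Orient the transitions of Lemma 3.2 so that forward firings move costs in that direction. Each place $p$ is then filled by at most one transition $u$ and emptied by at most one transition $v$. For a vector $x$ of balances it holds $Km_0(p)+x_u-x_v$ tokens, where missing terms are zero.

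View $p$ as an arc from $u$ to $v$ when both exist. The number of tokens on a directed cycle is invariant. A transition on an initially empty cycle can therefore never fire; call it *frozen*.

We claim that every integer vector $x$ which gives a non-negative marking and vanishes on frozen transitions can be attained. Let $y$ be the current balances. Suppose that $\max(x-y)>0$, and let $W$ be the set where this maximum is attained. If $v\in W$ cannot fire forwards, one of its input places is empty. This gives $x_u-y_u\ge x_v-y_v>0$, so $u$ exists and lies in $W$. If no member of $W$ could fire, $W$ would contain an empty cycle. Its transitions would be frozen, contradicting $x_v>y_v$. Hence some firing brings $y$ closer to $x$. The case $\min(x-y)<0$ is symmetric.

For each target, it remains to solve a system of integer difference constraints, which is a shortest path computation. ∎

## 5. A polynomial lower bound on precision

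We now allow a test to use a finer precision than the sequences it must detect. We reduce from the following problem, which is PSPACE-complete [3]. The input is a graph on $n\ge2$ vertices and two proper colorings $x^0,x^*\in\{0,1,2,3\}^n$. Let $\mathcal R$ be the set of colorings reachable from $x^0$ by recoloring one vertex at a time, keeping the coloring proper. The question is whether $x^*\in\mathcal R$.

Storing a coloring as one token per vertex would not work, because two copies could exchange tokens and form unreachable colorings. We use a redundant code instead. The code can only be checked when no copy is partway through an update, so each update is made to pass $K+1$ checkpoints, of which at most $K$ can be in use.

Fix $K\ge1$ and put $b=2n+1$ and $B=2K(b+1)$. Choose a prime $q$ with $n(B+1)^2<q\le2n(B+1)^2$. We regard colorings as vectors in $\mathbb F_q^n$.

### 5.1. A code for multisets

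The *features* are the following $n+q$ linear forms, treated as distinct: the coordinates $x_1,\dots,x_n$, and the polynomial fingerprints
$$h_\alpha(x)=\sum_{j=1}^n\alpha^{j-1}x_j\qquad(\alpha\in\mathbb F_q).$$
Two different vectors agree on at most $n-1$ fingerprints. Hence, for any set of at most $B+1$ vectors, some fingerprint is injective on that set.

A *table* is a set of three features. A *cell* is a table together with a value in $\mathbb F_q$ for each of its features. The *code* $[x]$ is the vector, indexed by cells, which has a 1 in the cell of each table that agrees with $x$, and 0 elsewhere. For a multiset $Z$, put $[Z]=\sum_{z\in Z}[z]$.

A vector $\mu$ indexed by cells has a *marginal* on each pair of features of a table, obtained by summing over the third feature. A *check* is specified by an ordered pair of distinct tables sharing two features, and by values for these two features. It is the linear form $\lambda(\mu)$ given by the difference of the two corresponding marginal entries. Checks have coefficients in $\{0,\pm1\}$, and the negative of a check is a check.

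We call $\mu$ *consistent* if all checks vanish on it. Its marginals on pairs, and hence on single features, are then independent of the table. Codes are consistent, but a unit vector is not.

**Definition 5.1.** *A consistent non-negative integer vector* represents *a multiset $Z$ if it has the same marginals as $[Z]$ on all pairs of features.*

We do not require the vector to equal $[Z]$. The weaker condition has the advantage of being inherited by consistent parts.

**Lemma 5.2.** *Let $\mu$ represent $Z$, where $|Z|\le B$. Every consistent integer vector $\nu$ with $0\le\nu\le\mu$ represents a sub-multiset of $Z$. Moreover, $[x]\le\mu$ implies $x\in Z$.*

**Proof:** Choose a fingerprint $h$ which is injective on the distinct elements of $Z$. The marginal of $\nu$ on $h$ is at most that of $[Z]$, so it equals that of $[Z']$ for a unique sub-multiset $Z'$.

For any other feature $f$, the marginal of $\nu$ on $\{h,f\}$ is supported on the pairs $(h(z),f(z))$ with $z\in Z$. Each such pair is determined by its first component. This marginal therefore equals that of $[Z']$.

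Now take two features $f,f'$ other than $h$. By the previous paragraph, the table $\{h,f,f'\}$ of $\nu$ is supported on the triples $(h(z),f(z),f'(z))$. It therefore equals the same table of $[Z']$. Summing over $h$ gives the required marginal on $\{f,f'\}$.

For the last assertion, choose $h$ injective on $Z\cup\{x\}$. If $[x]\le\mu$, then $h(x)=h(z)$ for some $z\in Z$, and so $x=z$. ∎

### 5.2. The net

A *direction* is a vector $\delta$ with exactly one non-zero coordinate, which lies in $\{\pm1,\pm2,\pm3\}$. Let $\tau_\delta$ be the permutation of the cells which adds $f(\delta)$ to the value of each feature $f$. Then $\tau_\delta[x]=[x+\delta]$. If $\nu$ represents $Z$, then $\tau_\delta\nu$ represents $Z+\delta$.

A cell is *legal* if its coordinate features have values in $\{0,1,2,3\}$, with different values for adjacent vertices. A cell $\gamma$ is *$\delta$-legal* if both $\gamma$ and $\tau_\delta\gamma$ are legal.

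The net has a *hub* with one place per cell, a *fuel* place for each table, and a place called the *pool*. For each direction $\delta$ there is a corridor of $K$ *rooms*, each with one place per $\delta$-legal cell. The corridor has $K+1$ *gates* $e=(\delta,r)$, for $1\le r\le K+1$. A gate has a place $\mathit{key}_e$, a place $(e,\lambda)$ for every check $\lambda$, and the following transitions.

1. The *key transition* is $\mathit{pool}\rightleftharpoons\mathit{key}_e+\sum_\lambda(e,\lambda)$.
2. There is a *passage transition* for each $\delta$-legal cell $\gamma$.
   - If $r\le K$, it moves a token on $\gamma$ from room $r-1$ to room $r$, where room 0 is the hub.
   - If $r=K+1$, it consumes $\gamma$ in room $K$ and one fuel token of the table of $\gamma$. It produces both $\gamma$ and $\tau_\delta\gamma$ in the hub.
   - In both cases, it also produces a token on each $(e,\lambda)$ with $\lambda(\gamma)=1$, and consumes a token from each $(e,\lambda)$ with $\lambda(\gamma)=-1$.

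The initial marking consists of $[x^0]$ in the hub, $b$ tokens on each fuel place and one token in the pool. The target is $[x^*]$ in the hub.

Let $F_e$ be the vector of balances of the passage transitions of $e$, indexed by cells, and let $y_e$ be the number of tokens on $\mathit{key}_e$. At all times,
$$\text{the place }(e,\lambda)\text{ holds }y_e+\lambda(F_e)\text{ tokens.}\tag{1}$$

**Lemma 5.3.** *If $x^*\in\mathcal R$, then the net has a 1-run of load at most $b$.*

**Proof:** Suppose that $x$ and $x+\delta$ are proper colorings, the hub contains $[x]$, fuel is available, and the pool holds its token. Pass $[x]$ through the gates of direction $\delta$ in order. At each gate, fire the key transition, fire the passage transitions of all cells of $[x]$, and then undo the key transition.

Every check takes a value in $\{0,\pm1\}$ on a partial sum of $[x]$, and vanishes on $[x]$. By (1), all these firings are allowed. Together they add $[x+\delta]$ to the hub, retain $[x]$, and use one token of each fuel place. The reverse sequence removes $[x+\delta]$ in the presence of $[x]$.

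Take a recoloring path $x^0,x^1,\dots,x^\ell=x^*$ with $\ell<4^n$. We use Bennett's reversible pebbling strategy [2]. Position 0 always holds a pebble. A pebble may be placed on or removed from position $j$ when position $j-1$ holds one. A distance of at most $2^k$ can be covered with $k+1$ additional pebbles: recursively pebble the midpoint, then the endpoint, and then undo the first stage. Thus $b=2n+1$ additional pebbles suffice.

Represent a pebble on $j$ by $[x^j]$ in the hub. The moves described above implement the strategy, and the fuel suffices. Removing a pebble cancels exactly the firings which placed it. Each placement fires a passage transition at most once, so all passage balances lie between 0 and $b$. Key balances are 0 or 1. ∎

**Lemma 5.4.** *If the net has a $K$-run, then $x^*\in\mathcal R$.*

**Proof:** Call a gate *closed* if $y_e=0$, and *open* otherwise. By (1), applied to $\lambda$ and $-\lambda$, the vector $F_e$ of a closed gate is consistent. The pool and the key places together hold $K$ tokens, so every corridor has a closed gate.

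A *cut* is a choice of one closed gate $(\delta,r(\delta))$ in each corridor. To a cut we associate the consistent vector
$$\mu=K[x^0]+\sum_\delta\tau_\delta F_{\delta,r(\delta)} .$$
Room $r$ of corridor $\delta$ contains $R_{\delta,r}=F_{\delta,r}-F_{\delta,r+1}$, and the hub contains
$$H=K[x^0]+\sum_\delta\bigl(F_{\delta,K+1}+\tau_\delta F_{\delta,K+1}-F_{\delta,1}\bigr).$$
Telescoping gives
$$\mu=H+\sum_\delta\sum_{r=1}^{K}R_{\delta,r}+\sum_\delta\sum_{r=r(\delta)}^{K}\tau_\delta R_{\delta,r}.\tag{2}$$
In particular, $\mu\ge H\ge0$. For each table, the number of tokens on its cells and on its fuel place is always $K(b+1)$. By (2), the entries of $\mu$ in any table sum to at most $B$. Any multiset represented by $\mu$ is therefore small enough for Lemma 5.2.

Call a cut *good* if $\mu$ represents a multiset of elements of $\mathcal R$. We first show that, at any moment, *if one cut is good then all cuts are good*. It suffices to compare two cuts which differ in one corridor $\delta$, where they use gates $r<r'$. Let $\mu$ and $\mu'$ be their vectors, and put
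$$\nu=F_{\delta,r}-F_{\delta,r'}=R_{\delta,r}+\dots+R_{\delta,r'-1}.$$
This vector is consistent, non-negative and supported on $\delta$-legal cells. We have $\mu=\mu'+\tau_\delta\nu$, and $\nu\le\mu'$ by (2).

If the first cut is good, then so is the second, by Lemma 5.2 applied to $0\le\mu'\le\mu$. If the second cut is good, then by the same lemma $\nu$ represents a multiset $Z'$ of elements of $\mathcal R$. Hence $\tau_\delta\nu$ represents $Z'+\delta$, and it is supported on legal cells. For $z\in Z'$, every pair of coordinates of $z+\delta$ thus appears in a legal cell. So $z+\delta$ is a proper coloring. It differs from $z$ at one vertex and therefore belongs to $\mathcal R$. It follows that the first cut is good.

We now show that all cuts are good throughout the run. Initially, $\mu=K[x^0]$. A key firing changes no $F_e$, and the sets of closed gates before and after it are nested. A passage firing changes no $y_e$, and it occurs at an open gate, since two consistent vectors cannot differ by a unit vector. In either case some cut is present both before and after the firing, with the same vector $\mu$. This cut remains good, and hence all cuts are good after the firing.

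At the end of the run, $[x^*]\le H\le\mu$ for a good cut. Lemma 5.2 gives $x^*\in\mathcal R$. ∎

### 5.3. The gap

**Theorem 5.5.** *For binary Max-CSP instances with domains of size at most three, it is PSPACE-hard to distinguish $\kappa(P)=1$ from $\kappa(P)>N^{1/16}$.*

**Proof:** There are $O(q)$ features, $O(q^6)$ cells and $O(q^6)$ checks. Each cell occurs in $O(q)$ checks, and there are $6n(K+1)$ gates. The net therefore has size $O(nKq^7)$, where $q=O(n^3K^2)$. Lemma 3.5(c), with $L=b$, gives an instance $P$ with
$$N=O(n^{23}K^{15}).$$
Take $K=n^{24}$. The construction runs in polynomial time. We have $N\le K^{16}$ once $n$ exceeds a constant, which can be arranged by adding isolated vertices.

If $x^*\in\mathcal R$, then $\kappa(P)=1$ by Lemma 5.3. Otherwise, $\kappa(P)>K\ge N^{1/16}$ by Lemma 5.4. ∎

**Corollary 5.6.** *On the instances of Theorem 5.5:*

1. *for each fixed $K$, deciding whether $\kappa(P)\le K$ is PSPACE-complete;*
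2. *unless NP = PSPACE, there is no polynomial $p$ such that every instance with $\kappa(P)=1$ has an improving $K$-sequence with $K\le N^{1/16}$ and length at most $p(|P|)$.*

**Proof:** By boundedness, all costs and weights in such sequences have polynomially many digits. Guessing the operations one at a time gives membership in NPSPACE = PSPACE. Hardness follows because the negative instances constructed above have $\kappa(P)>n^{24}$. For the second assertion, short sequences would be NP certificates for the recoloring problem. ∎

## 6. Increasing the lower bound with nearly optimal precision

The exponent in Theorem 5.5 cannot be raised above 1 unless P = PSPACE. The algorithm below grows a set of usable transitions by linear programming. A combination of linear programs and support computations is also used for continuous Petri nets [8]. Here we must in addition control the rounding error, which we do by keeping one side of each transition in reserve.

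**Theorem 6.1.** *In polynomial time one can either establish that $\kappa(P)=\infty$ or compute an integer $k$ such that*
$$k\le\kappa(P)\le(N+1)k .$$

**Proof:** Use the net of Lemma 3.2, and let the columns of the matrix $V$ be the effects of the forward firings. For an integer $k\ge1$ and a set $U$ of transitions, call a marking $w$ *affordable* if
$$km_0+Vx\ge w\quad\text{for some rational vector }x\text{ supported on }U.\tag{3}$$
The entries of $x$ may have either sign.

The procedure Test$(k)$ starts with $U=\varnothing$. While a transition outside $U$ has an affordable side, it adds that transition to $U$, oriented so that a forward firing consumes that side. It then accepts if some target is affordable. This takes time polynomial in $|P|$ and $\log k$.

*If a $k$-run exists, then Test$(k)$ accepts.* Consider the first firing, if any, of a transition outside the final set $U$. The balances just before this firing show that one of its sides is affordable, a contradiction. Thus the run uses only $U$, and its final balances show that a target is affordable.

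*If Test$(k)$ accepts, then an $(N+1)k$-run exists.* Let $t_1,\dots,t_r$ be the transitions in their order of insertion, so that $r\le N$. Let $u_1,\dots,u_r$ be their affordable sides and $u_{r+1}$ the affordable target. For each $j\le r+1$ we have a vector $x^j$, supported on $t_1,\dots,t_{j-1}$, with $km_0+Vx^j\ge u_j$.

Consider the polygonal path whose $j$th segment is
$$X=x^1+\dots+x^{j-1}+\theta x^j\qquad(0\le\theta\le1).$$
Since $km_0+\theta Vx^j\ge\theta u_j$, on this segment we have
$$(N+1)km_0+VX\ \ge\ u_1+\dots+u_{j-1}+\theta u_j .$$
Let $Y$ be an integer vector supported on $t_1,\dots,t_{j-1}$ with $X\le Y\le X+1$ coordinatewise. Then $V(Y-X)\ge-(u_1+\dots+u_{j-1})$, and so
$$(N+1)km_0+VY\ \ge\ \theta u_j\ \ge\ 0.\tag{4}$$

Follow $Y=\lceil X\rceil$ along the path. When several coordinates change at the same point, change them one at a time. At that point, their old and new values all lie between $X$ and $X+1$, so (4) holds throughout. Since sides are disjoint, each change is an allowed firing. At the end, (4) shows that the target is covered. The run has length at most $\sum_j(\|x^j\|_1+N)$.

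If Test$(2^N)$ rejects, then $\kappa(P)=\infty$ by Lemma 3.3. Otherwise, binary search finds an accepted $k$ such that either $k=1$ or $k-1$ is rejected. The two implications give $k\le\kappa(P)\le(N+1)k$. ∎

On Max-CSP the sequence itself can be produced efficiently, even if all improving integer sequences are exponentially long.

**Theorem 6.2.** *There is a polynomial-time algorithm which, given a Max-CSP instance with $\kappa(P)=1$, outputs an improving $(N+1)$-sequence.*

**Proof:** Run Test$(1)$, choosing each solution of (3) with minimum $\ell_1$-norm. By the length bound above, it suffices to show that (3) has a solution with polynomially bounded entries whenever it has a solution $x$.

Write $x(S,i,a)$ for the net weight projected from $c_S$ onto $(i,a)$. The invariant used for boundedness shows that the entries of $m_0+Vx$ lie in $[0,\Lambda]$. Hence those of $Vx$ have absolute value at most $\Lambda$, which is polynomial for Max-CSP. Comparing two tuples which differ only at $i$ gives
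$$|x(S,i,a)-x(S,i,a')|\le2\Lambda .$$

Let $w(S,i)$ be an entry of $x(S,i,\cdot)$ of least absolute value. Regard $w$ as an edge weighting of the bipartite incidence graph between variables and non-unary scopes. The sum of the weights at any vertex has absolute value at most $(2N+1)\Lambda$.

Suppose that the edges of non-zero weight contain a cycle. Along the cycle, alternately add and subtract a common amount from $w(S,i)$ and from all of $x(S,i,\cdot)$, choosing the amount so that one weight vanishes. This preserves $Vx$, the vertex sums and the differences $x(S,i,a)-w(S,i)$. It only affects coordinates which were non-zero in the original $x$, so the support stays inside $U$.

Repeat until the non-zero edges form a forest. Each weight is then an alternating sum of at most $2N$ vertex sums. All entries of $x$ are therefore $O(N^2\Lambda)$. ∎

## 7. Discussion

### 7.1. Fixed-point implementations

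The algorithm VAC$_\varepsilon$ of [6] gives up completeness in order to terminate quickly. By Theorem 4.1, some incompleteness is unavoidable in the presence of crisp constraints. Every polynomial-time algorithm which applies these operations at a fixed precision fails to increase the bound on some instance where an increase is possible at that same precision. Theorem 5.5 extends this to Max-CSP unless P = PSPACE, even if only increases possible with integer weights have to be found.

These are worst-case statements, and they do not predict behavior on benchmarks. The algorithm of Section 6 solves many linear programs, and its purpose is to locate the threshold.

### 7.2. The assumptions

Non-negativity of the intermediate costs is essential. If they may be negative, as in optimal soft arc consistency [6], the integer question is an integer program and lies in NP. The EXPSPACE bound also relies on unbounded intermediate costs. With finite input costs, or with a finite upper bound on costs, the exact problem lies in PSPACE.

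We have not optimized the exponent $1/16$, and the true threshold between $1/16$ and $1$ remains open. We have also not treated binary instances over Boolean domains.

## 8. Conclusion

The efficient test behind virtual arc consistency depends on the freedom to divide costs. At any fixed precision, the same question is EXPSPACE-complete with crisp constraints and PSPACE-complete on Max-CSP. Exponentially small weights are nevertheless unnecessary if the aim is only to succeed whenever integer operations do. On Max-CSP, denominator $N+1$ achieves this in polynomial time, and denominators up to $N^{1/16}$ cannot unless P = PSPACE.
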